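# Expected and High-Probability Regret Can Differ Polynomially in Bandit Linear Optimization over Symmetric Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** For bandit optimization with perturbed linear losses, Cheng, Hatano and Takimoto (2026) state a high-probability regret bound that exceeds their expected bound only by a dimension-free term of order $\sqrt T$. We show that this relation cannot survive an improvement of the expected bound to its optimal value for a given geometry.

In our example, the actions and the loss vectors range over centrally symmetric polytopes in the Euclidean unit ball, the adversary is oblivious, and the total perturbation can be as small as $1$. One player has expected regret $\widetilde O(\epsilon^{4/3}T)$, yet every player has regret $\Omega(\epsilon T)$ with probability $0.9$ on some sequence. The horizon and the dimension are polynomial in $1/\epsilon$. Reaching average regret of order $\epsilon$ with constant probability takes $\widetilde\Omega(1/\epsilon)$ times as many rounds as reaching it in expectation. This factor is the largest possible, up to logarithms.

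## 1 Introduction

A bandit optimization problem consists of a compact convex set $\mathcal K\subset\mathbb R^d$ and a class $\mathcal F$ of functions on it. An oblivious adversary fixes $f_1,\dots,f_n\in\mathcal F$. In round $t$ the player chooses $x_t\in\mathcal K$ and sees only $f_t(x_t)$. Its regret is
$$\mathrm{Reg}_n=\sum_{t=1}^n f_t(x_t)-\inf_{x\in\mathcal K}\sum_{t=1}^n f_t(x).$$
Regret can be negative, so Markov's inequality does not turn a bound on its mean into a bound on its quantiles. Even so, for linear losses the two guarantees have the same worst-case order $\widetilde\Theta(d\sqrt n)$ (Dani et al., 2007; Bubeck et al., 2012; Zimmert and Lattimore, 2022).

This paper asks whether they also agree for each fixed pair of symmetric convex sets of actions and loss vectors. The contributions are as follows.

1. We construct such a pair with minimax expected regret $\widetilde O(\epsilon^{4/3}T)$.
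2. On the same pair, we prove that every player suffers regret $\Omega(\epsilon n)$ with probability $0.9$, at every horizon $n\le T$.
3. We show that the resulting factor of about $1/\epsilon$ in the number of rounds cannot be exceeded in any bounded bandit problem.

### 1.1 Relation to the source paper

Cheng et al. (2026) study losses $\theta_t^\top x+\sigma_t(x)$ on a centrally symmetric set of diameter $D$, with $\|\theta_t\|\le G$ and $\sum_t\sup_x|\sigma_t(x)|\le C$. Their high-probability bound (their Theorem 2) is their expected bound (their Theorem 1) plus $\widetilde O(GD\sqrt T)$. They argue that, against an oblivious adversary, only the deviation of the action from its conditional mean needs a tail estimate.

Our example is a subclass of their model with $GD\le1$ and $C=1$. There the best high-probability bound exceeds the best expected bound by a polynomial factor, and by much more than $GD\sqrt T+C$. Their two guarantees therefore cannot be improved together to the optimal expected regret, whatever the algorithm.

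The example does not contradict their numerical bounds, because its dimension is large. No result of theirs is used below.

## 2 Related Work

SCRiBLe (Abernethy et al., 2008) bounds the expected regret for linear losses. Lee et al. (2020) and Zimmert and Lattimore (2022) obtain high-probability bounds by creating negative regret that cancels the estimation error.

With a perturbation budget, Liu et al. (2024) prove the high-probability bound $\widetilde O(d\sqrt T+\sqrt d\,C)$, which is nearly optimal in the worst case. Di and Gu (2026) prove $\widetilde O(d\sqrt T+dC)$ when only the played actions are charged to the budget. These results concern the worst geometry of a given dimension.

Gerchinovitz and Lattimore (2016) give lower bounds on the cost of confidence $1-\gamma$ in multi-armed bandits. That cost is logarithmic in $1/\gamma$, so it is constant at constant confidence. Foster et al. (2022) give lower bounds for general classes under a tail assumption on the player. They note that expected bounds need not imply tail bounds, since Exp3 can have linear regret with constant probability.

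### 2.1 Comparison to earlier examples

The Exp3 example concerns one algorithm, and Exp3.P repairs it. Ours applies to all players. We know of no earlier separation of this kind for symmetric convex sets of actions and loss vectors. Symmetry and convexity are the main obstacles, because they let the adversary average loss vectors and subtract one from another.

Several tools are borrowed:

- Noise shared by all actions is used by Shamir (2015) and by Gerchinovitz and Lattimore (2016).
- Hiding a polynomial behind its values is the secret-sharing idea of Shamir (1979).
- Our estimators are heavy-hitter sketches in the style of Charikar et al. (2002).
- Lemma 7 uses a low-degree expansion of a likelihood ratio, as surveyed by Kunisky et al. (2019).
- The covariance bound in Section 5.3 is a case of the tensorization of maximal correlation (Witsenhausen, 1975).

## 3 Preliminaries

### 3.1 Notation

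Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$, and let $\operatorname{absconv}S$ be the convex hull of $S\cup(-S)$. Throughout, $h$ is a sufficiently large integer. Constants in $O(\cdot)$ are absolute, and $o(1)$ refers to $h\to\infty$.

We use three standard results.

* **Freedman's inequality** (Freedman, 1975). Suppose martingale differences have absolute value at most $b$ and total conditional variance at most $V$. With probability at least $1-2e^{-\lambda}$, their sum has absolute value at most $\sqrt{2V\lambda}+2b\lambda/3$.
* **Exp3** (Auer et al., 2002). With $K$ arms, bounded losses and at most $\ell$ rounds, its expected regret is $O(\sqrt{\ell K\ln K})$.
* **Hedge** (Cesa-Bianchi and Lugosi, 2006). With two experts, losses in $[-1,1]$ and $n$ rounds, its weighted loss exceeds that of the better expert by at most $\sqrt{2n\ln2}$.

### 3.2 Problem Setting

For centrally symmetric convex sets $\mathcal K\subseteq\mathbb B$ and $\Theta\subseteq\frac12\mathbb B$, and for $\delta\le\frac12$, let
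$$\mathcal F(\Theta,\delta)=\{x\mapsto\theta^\top x+\xi:\ \theta\in\Theta,\ |\xi|\le\delta\}.$$
This class is symmetric and convex, and its members are bounded by $1$. It can be read in three ways.

* With $\delta=C/T$, its sequences of length $T$ have perturbation budget $C$ in the sense of Cheng et al. Their assumption that $\mathcal K$ contains a unit ball is met by rescaling within the span of $\mathcal K$, which does not increase $GD$.
* With $\delta=\frac12$, it allows observation noise of constant size.
* For any $\delta$, it is an unperturbed linear problem on the action set $\mathcal K\times\{1\}$.

## 4 Main Results

### 4.1 The example and the player

Let $T=h^{200}$, $C\in[1,T/2]$ and $\delta=C/T$. Put
$$W=h^7,\qquad k=h^{29},\qquad P=h^{49},\qquad L=h^{64},$$
$$a=h^{-61},\qquad a_1=h^{-86},\qquad a_2=\sqrt{W/(T\ln T)}.$$
Then $a_2\le a_1\le a$. Choose a prime $q\in[100a^2T\ln T,\ 200a^2T\ln T]$, and note that $a^2T=h^{78}$. The exponents are not optimized.

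**Secrets and keys.** A *secret* is a polynomial $s$ of degree less than $k$ over $\mathbb F_q$. A *state* is a pair $(s,w)$, where $w\in[W]$ is its *stage*.

To each *position* $i\in[L]$ attach a point $z_i\in\mathbb F_q$ and, for each $w\in[W]$, two triples of points $z^1_{i,w}$ and $z^2_{i,w}$. Take all $L(6W+1)<q$ points to be distinct. There are three kinds of *keys*:

* a *ticket* $(i,y)$ with $y\in\mathbb F_q$, owned by $s$ if $s(z_i)=y$;
* an *order key* $(1,i,w,y)$ with $y\in\mathbb F_q^3$, owned by $s$ if $s(z^1_{i,w})=y$;
* a *timer key* $(2,i,w,y)$ with $y\in\mathbb F_q^3$, owned by $s$ if $s(z^2_{i,w})=y$.

A key *opens* $(s,w)$ if it is owned by $s$ and is a ticket, a timer key of stage $w$, or an order key of a stage greater than $w$.

Keys and states are called *symbols*. There are at most $T^2$ keys and at most $\exp(h^{30})$ symbols.

**Channels.** Each *channel* $c$ has an amplitude $a_c$. In each state it either shows a symbol, as in the table, or is silent.

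| Channel | One for each | Amplitude | Symbol shown in state $(s,w)$ |
|---|---|---|---|
| order | position $i$ | $a_1$ | $(1,i,w,s(z^1_{i,w}))$ |
| timer | position $i$ | $a_2$ | $(2,i,w,s(z^2_{i,w}))$ |
| ticket | ticket $\kappa$ | $a$ | $\kappa$, if $s$ owns $\kappa$ |
| lock | key $\kappa$ | $a$ | $(s,w)$, if $\kappa$ opens $(s,w)$ |

Order and timer channels are *public*. The others are *private*.

**Vectors.** Assign to each symbol $\alpha$ a vector $\chi_\alpha\in\{\pm1\}^P$ so that $|\chi_\alpha^\top\chi_{\alpha'}|\le h^{-9}P$ for $\alpha\ne\alpha'$.

Assign to each secret $s$ unit vectors $v_{s,0},\dots,v_{s,W}$ in dimension $h^{31}T^6$. Require that any two different vectors in this whole collection have inner product at most $T^{-3}$ in absolute value. Random signs give both families, by Hoeffding's inequality and a union bound.

The space $\mathbb R^d$ has one block containing the vectors $v_{s,w}$, and one block $\mathbb R^P$ for each channel. Thus $d\le T^7$.

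The vector $\theta_{s,w}$ has first block
$$-v_{s,w}-h^{-1}v_{s,0}.$$
Its block for channel $c$ is $\delta a_c\chi_\alpha$ if $c$ shows $\alpha$ in state $(s,w)$, and is zero if $c$ is silent. At most $L(W+4)$ channels are not silent, and $a^2PL(W+4)=O(h^{-2})$. Hence $\|\theta_{s,w}\|\le2$.

Call the vectors $\pm v_{s,w}$ the *arms of $s$*. Call the signed coordinate vectors $\pm e_{c,r}$ of the channel blocks *probes*. Define
$$\mathcal K=\operatorname{conv}\{\text{arms and probes}\},\qquad \Theta=\tfrac14\operatorname{absconv}\{\theta_{s,w}\}.$$
**In the algorithm and in the proof of Theorem 1, all losses are multiplied by $4$.** Loss vectors then lie in $\operatorname{absconv}\{\theta_{s,w}\}$, and $|\xi_t|\le4\delta$.

**The player.** Let $8T\ln^2T/h\le n\le T$, and put
$$\rho=\Big(\frac{T\ln^2T}{hn}\Big)^{1/3}\le\frac12,\qquad \ell=h^{192},\qquad N=\lceil q/h\rceil.$$
Each channel is given a *level*:

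* $u=h^{184}$ for order and lock channels;
* $\tau=h^{198}$ for timer channels;
* $\tau'=3000\rho n$ for ticket channels.

To *read* channel $c$ in round $t$ is to play $\zeta_te_{c,r_t}$, with a uniform sign $\zeta_t$ and an independent uniform $r_t\in[P]$. If $c$ is read with probability $p$ in each round of an interval $I$, its *estimate* for a symbol $\alpha$ is
$$\widehat m(c,\alpha,I)=\frac1{p\,\delta a_c}\sum_{t\in I}\mathbf 1\{c\text{ is read in round }t\}\,\zeta_t\,\chi_\alpha(r_t)\,f_t(x_t).\tag{1}$$

> **Algorithm 1.** Draw a uniform position $i$. Select a uniform set of $N$ of the $q$ tickets at position $i$. Start with an empty *ring* of keys, an empty list of *known* secrets, and $\rho_1=\rho$. The ring and the list each accept at most $h^{17}$ entries. Divide time into batches of $\ell$ rounds, and play $0$ in a final incomplete batch. In batch $b$:
>
> 1. In each round, independently, read at most one channel. Read the order channel and the timer channel of position $i$ with probability $h^{-2}$ each. Read the lock of each key in the ring with probability $h^{-19}$. Read the ticket channel of each selected ticket with probability $\rho_b/N$.
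> 2. In the remaining rounds, run a fresh copy of Exp3 on $0$ and the arms of the known secrets.
> 3. After the batch, compute the order and lock estimates over this batch. Compute the timer estimates over batches $1,\dots,b$, and also the ticket estimates if $\rho_b=\rho$.
> 4. Whenever an estimate has absolute value at least half its channel's level, add its key to the ring. For a lock, add instead the secret of its state to the list.
> 5. Set $\rho_{b+1}=0$ if some timer estimate has absolute value at least $4n/h$. Otherwise set $\rho_{b+1}=\rho_b$.

**Theorem 1.** *For every sufficiently large $h$, with $T=h^{200}$, and for every $C\in[1,T/2]$, the problem $(\mathcal K,\mathcal F(\Theta,C/T))$ has the following properties.*

*(i) If $8T\ln^2T/h\le n\le T$, then on every sequence Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Reg}_n=O\bigg(\frac nh\Big(\frac{T\ln^2T}{hn}\Big)^{1/3}\bigg).$$

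*(ii) For every $n\le T$ and every player, there is a fixed sequence on which*
$$\Pr\Big(\mathrm{Reg}_n\ge\frac n{8h}\Big)\ge0.9.$$

At $n=T$, the two bounds are $\widetilde O(Th^{-4/3})$ and $T/(8h)$. The next statement limits every example of this kind.

**Theorem 2.** *Consider any problem with $|f|\le1$. Suppose a player has expected regret at most $\epsilon n$ on every sequence of length $n$, where $\epsilon>0$. For every horizon $H$ and every $\gamma\in(0,1)$, some player satisfies, on every sequence and with probability at least $1-\gamma$,*
$$\mathrm{Reg}_H\le\epsilon H+\frac H{\sqrt n}+2\sqrt{H\ln(2/\gamma)}+75n\ln(2/\gamma).$$

For $\epsilon\le1$, let $N_{\rm E}(\epsilon)$ be the least $n\ge\epsilon^{-2}$ at which $\mathbb E\,\mathrm{Reg}_n\le\epsilon n$ can be guaranteed. Let $N_{\rm P}(\epsilon)$ be the least $n$ at which $\Pr(\mathrm{Reg}_n\le\epsilon n)\ge\frac12$ can be guaranteed.

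**Corollary 3.** *Every problem with $|f|\le1$ has $N_{\rm P}(4\epsilon)=O(N_{\rm E}(\epsilon)/\epsilon)$. For $\epsilon=1/(40h)$, the problem of Theorem 1 has*
$$N_{\rm P}(4\epsilon)=\Omega\Big(\frac{N_{\rm E}(\epsilon)}{\epsilon\ln^2(1/\epsilon)}\Big).$$

*Proof.* For the first claim, apply Theorem 2 with $n=N_{\rm E}(\epsilon)$, $H=\lceil104n/\epsilon\rceil$ and $\gamma=\frac12$. For the second, Theorem 1(i) gives $N_{\rm E}(\epsilon)=O(T\ln^2T/h)$, while Theorem 1(ii) gives $N_{\rm P}(4\epsilon)>T$. ∎

### 4.2 Analysis

Call the negative of a linear loss a *gain*. The hard sequence fixes a secret $s$ and runs through its stages in order. The arm $v_{s,0}$ gains about $1/h$ per round, while a player ignorant of $s$ gains almost nothing.

A player who knows $s$ can follow the changing arm $v_{s,w}$ and gain about $1$ per round. Learning $s$ with probability $1/h$ is therefore enough to match the comparator in expectation. The tickets provide this chance.

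Part (i) must also cover every other sequence in the symmetric convex hull. Three devices handle these.

* If the adversary stays too long in one stage, the player reads a timer key and learns the secret.
* If it keeps mixing stages, it must show a later stage before an earlier one. An order key then reveals the secret.
* If it tries to cancel a key by subtracting other states, it fails at most positions, since distinct polynomials rarely agree.

The last device creates a difficulty for part (ii): the public keys of a single stage determine the whole secret. We show that, at their low amplitude, they still reveal almost nothing about any key that opens the current state.

## 5 Proof

### 5.1 Useful lemmas

Fix a loss sequence. Write
$$\theta_t=\sum_{s,w}\mu_t(s,w)\,\theta_{s,w},\qquad\sum_{s,w}|\mu_t(s,w)|\le1.$$
Let $\nu_b(s,w)$ be the sum of $\mu_t(s,w)$ over batch $b$, and let $\nu_b(s)=\sum_w\nu_b(s,w)$. Subscripts $\le b$ and $>b$ denote sums over the corresponding complete batches.

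Let $B\le h^8$ be the number of complete batches, and put $R=\rho n/h$. Since $\rho n\ge\rho^3n\ge T/h$, we have
$$\ell\le\tau=T/h^2\le R,\qquad Bu\le\ell,\qquad BWu\le W\ell=T/h\le\rho n.\tag{2}$$

The *mass* of $\alpha$ on channel $c$ over $I$ is the sum of $\mu_t(s,w)$ over $t\in I$ and over the states in which $c$ shows $\alpha$.

**Lemma 4.** *If $p|I|\ge\lambda$, then with probability at least $1-2e^{-\lambda}$ the estimate (1) differs from the mass by at most*
$$h^{-9}|I|+\frac{14}{a_c}\sqrt{|I|\lambda/p}.$$

*Proof.* The random sign removes $\xi_t$ from the conditional mean of each summand. A state in which $c$ shows $\alpha'$ contributes $\mu_t(s,w)\chi_\alpha^\top\chi_{\alpha'}/P$ to that mean. The total bias is therefore at most $h^{-9}|I|$.

A probe has loss at most $5\delta$ in absolute value. Each normalized summand is thus bounded by $5/(pa_c)$ and has conditional second moment at most $25/(pa_c^2)$. Apply Freedman's inequality, using $\lambda/p\le\sqrt{|I|\lambda/p}$. ∎

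For locks, the lemma is applied conditionally on the history before the batch. For tickets, it is applied to the martingale stopped when ticket reading ends.

**Lemma 5.** *There is an event $\mathcal G$ of probability at least $1-17h^{-3}$ on which the following hold for all $s,w,b$. All keys mentioned are those of $s$ at position $i$.*

*(a) If $|\nu_b(s,w)|\ge u$, the order key of stage $w$ is in the ring after batch $b$.*

*(b) If $|\nu_{\le b}(s,w)|\ge\tau$, the timer key of stage $w$ is in the ring after batch $b$.*

*(c) If the ticket was selected, $\rho_b=\rho$ and $|\nu_{\le b}(s)|\ge\tau'$, the ticket is in the ring after batch $b$.*

*(d) If a key opening $(s,w)$ is in the ring before batch $b$ and $|\nu_b(s,w)|\ge u$, then $s$ is known after batch $b$.*

*(e) The test in Step 5 succeeds after batch $b$ if some state has $|\nu_{\le b}(s,w)|\ge5n/h$. It fails if all states have $|\nu_{\le b}(s,w)|<3n/h$.*

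*Proof.* Apply Lemma 4 with $\lambda=2h^{30}$ for locks and $\lambda=10\ln T$ otherwise. Its hypothesis holds because $p\ge h^{-80}$ and $|I|\ge h^{192}$. The resulting error bounds are:

| Channel | Error bound | Level |
|---|---|---|
| order | $O(h^{183}\sqrt{\ln T})$ | $h^{184}$ |
| lock | $h^{183}+O(h^{181.5})$ | $h^{184}$ |
| timer | $O(h^{197.5}\ln T)$ | $h^{198}$ |
| ticket | $h^{-9}n+630\rho n$ | $3000\rho n$ |

The last row uses $N\le201a^2T\ln T/h$ and $T\ln^2T/h=\rho^3n$. By a union bound, except with probability $h^{-3}$, every error is at most a quarter of its level.

Next we control cancellation. Let $V(s)=\sum_{t,w}|\mu_t(s,w)|$, and define
$$Z=\sum_{s\ne s'}V(s)V(s')\,\mathbf 1\{s,s'\text{ agree at a point attached to }i\},$$
where the sum is over ordered pairs. Distinct secrets agree at fewer than $k$ points, so $\mathbb EZ\le T^2k/L=T^2h^{-35}$. Hence $Z\le(u/4)^2$ except with probability $16h^{-3}$. Let $\mathcal G$ be the event that this bound and all the error bounds hold.

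Fix a key at position $i$. Let $M$ be the sum of $V$ over its owners, and let $M_1$ be the largest term. Any two owners agree at a point attached to $i$, so
$$Z\ge M(M-M_1)\ge(M-M_1)^2.$$
All owners but the largest therefore contribute at most $u/4$, together, to any mass of this key. In particular, an owner whose contribution has absolute value at least $u$ is the largest.

All levels are at least $u$. A contribution that reaches the level thus produces an estimate of at least half the level. This proves (a)–(c), provided the ring is not full. Claim (d) needs only the error bound and room in the list, because a lock shows the entire state. Claim (e) follows from $(\tau+u)/4\le n/h$.

Finally, each key added to the ring has absolute mass at least $u/4$ on some interval. Each state contributes to only one key of each kind at position $i$. So at most $12T/u=12h^{16}$ keys are added. Likewise, at most $4h^{16}$ secrets are added. Neither capacity is reached. ∎

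Let $\Gamma_b$ be the maximum of $0$, $|\nu_b(s,w)|$ and $|\nu_b(s)|/h$, over all $w$ and all secrets $s$ known before batch $b$. Put
$$\Gamma=\sum_{b\le B}(1-\rho_b)\Gamma_b,\qquad \Gamma^*=\max_{s,w}\max\big\{|\nu_{\le B}(s,w)|,\ |\nu_{\le B}(s)|/h\big\}.$$

**Lemma 6.** $\mathbb E\Gamma\ge\Gamma^*-O(R)$.

*Proof.* Always $\Gamma\ge0$, and $n\Pr(\mathcal G^c)=O(R)$. For a secret $s$, let $b_0=b_0(s)$ be the last batch at whose start $s$ is unknown.

We first show that, on $\mathcal G$,
$$|\nu_{\le b}(s,w)|\le\tau+Bu+2\ell\le2\tau\qquad\text{for all }w\text{ and }b\le b_0.\tag{3}$$
When the prefix first reaches $\tau$ in absolute value, it is at most $\tau+\ell$, and the timer key enters the ring. By Lemma 5(d), every later batch before $b_0$ contributes less than $u$ in absolute value. Batch $b_0$ contributes at most $\ell$. This proves (3).

*Case 1: $\Gamma^*=|\nu_{\le B}(s,w)|$ for some state.* Work on $\mathcal G$. For $b>b_0$ we have $\Gamma_b\ge|\nu_b(s,w)|$. By Lemma 5(e), the prefix of this state through the last batch with $\rho_b=\rho$ has absolute value at most $5n/h+\ell$. Together with (3), this gives
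$$\Gamma\ge\Big|\sum_{b>b_0}(1-\rho_b)\nu_b(s,w)\Big|\ge\Gamma^*-2\tau-\rho\,(5n/h+\ell+2\tau)=\Gamma^*-O(R).$$

In the remaining cases $\Gamma^*=|\nu_{\le B}(s)|/h\le n/h$ for some secret $s$.

*Case 2: some state has a prefix of absolute value at least $3n/h$.* Apply (3) to that state. Since $\rho\le\frac12$, on $\mathcal G$ we obtain
$$\Gamma\ge\tfrac12(3n/h-2\tau)\ge\Gamma^*-\tau.$$

*Case 3: no state has such a prefix.* On $\mathcal G$ we now have $\rho_b=\rho$ for all $b$. Since $\rho\Gamma^*\le R$, it suffices to prove
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_b\Gamma_b\Big]\ge\Gamma^*-O(R).\tag{4}$$

Call $w$ *visible* in batch $b$ if $|\nu_b(s,w)|\ge u$. Let $b^*$ be the first batch with a visible stage smaller than a stage visible in an earlier batch. If there is none, put $b^*=B$. This index is deterministic.

On $\mathcal G$, Lemma 5(a) and (d) show that $s$ is known in every batch after $b^*$. Hence
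$$\sum_{b>b^*}\Gamma_b\ge|\nu_{>b^*}(s)|/h.\tag{5}$$

Before $b^*$, each batch with two or more visible stages increases the largest stage seen so far. So at most $W$ batches $b\le b^*$ have two or more visible stages. In every other batch $b\le b^*$,
$$\max_w|\nu_b(s,w)|\ge|\nu_b(s)|-Wu.\tag{6}$$

Let $\mathcal L$ be the event that the ticket of $s$ at position $i$ was selected. Then $\Pr(\mathcal L)\ge1/h$. On $\mathcal G\cap\mathcal L$, the argument for (3), with Lemma 5(c) in place of (b), gives
$$|\nu_{\le b}(s)|\le\tau'+BWu+2\ell=O(\rho n)\qquad\text{for }b\le b_0.$$
Sum (6) over $b_0<b\le b^*$, losing at most $W\ell$ on the exceptional batches. By (2), on $\mathcal G\cap\mathcal L$,
$$\sum_{b\le b^*}\Gamma_b\ge|\nu_{\le b^*}(s)|-O(\rho n).\tag{7}$$
This also holds when $b_0\ge b^*$, since then $|\nu_{\le b^*}(s)|=O(\rho n)$.

All the $\Gamma_b$ are nonnegative. By (5) and (7), the left side of (4) is therefore at least
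$$\frac{|\nu_{>b^*}(s)|}h+\frac{|\nu_{\le b^*}(s)|-O(\rho n)}h-2n\Pr(\mathcal G^c)\ge\Gamma^*-O(R).\qquad∎$$

### 5.2 Proof of Theorem 1(i)

The offsets $\xi_t$ cancel in the regret, and the incomplete batch costs $O(\ell)=O(R)$.

In batch $b$, the arm $v_{s,w}$ with $w\ge1$ gains $\nu_b(s,w)$, and the arm $v_{s,0}$ gains $\nu_b(s)/h$. Both statements hold up to an error of $2\ell T^{-3}$. A fixed probe gains at most $an\le R$ in total. So the best fixed action gains at most $\Gamma^*+O(R)$.

The player's probes have expected gain zero. Condition on the history before batch $b$, and consider the available action that attains $\Gamma_b$. Each round goes to Exp3 with the same probability, which is at least $1-\rho_b-3h^{-2}$. Given the set of these rounds, Exp3 faces a fixed sequence on at most $h^{25}$ arms.

The player's total expected gain is thus at least
$$\mathbb E\Gamma-O\big(nh^{-2}+B\sqrt{\ell h^{25}\ln h}\big)=\mathbb E\Gamma-O(R).$$
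Lemma 6 completes the proof. ∎

### 5.3 Proof of Theorem 2

Divide time into epochs of $3n$ rounds, and use fresh randomness in each. The leftover rounds cost at most $6n$.

In an epoch, run two independent copies of the given player, and group the rounds into $n$ triples. Before a triple, each copy proposes an action. Assign the three rounds by a uniform permutation to copy 1, copy 2 and a free slot. Each copy plays in its own round and sees that loss. In the free slot, play the proposal of a copy drawn by Hedge, which is run on the two copies' observed losses from earlier triples.

Let $S_1,S_2$ be the copies' total losses in the epoch. They have the same law. Put
$$m=\mathbb ES_1,\qquad\Delta=\mathbb E|S_1-S_2|,\qquad U=S_1+S_2+\min\{S_1,S_2\}.$$
Then $\mathbb EU=3m-\Delta/2$. Given the permutations, each copy faces a fixed sequence. Hence, for every $x$,
$$3m\le\sum_{t\in\text{epoch}}f_t(x)+3\epsilon n.\tag{8}$$

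We next bound the variance of $U$ in terms of $\Delta$. Let $J_1,J_2\in\{1,2,3\}^n$ list the rounds given to the two copies. Given these lists, $S_1$ and $S_2$ are independent with means $g(J_1)$ and $g(J_2)$, for one function $g$.

In each coordinate, the transition matrix from $J_1$ to $J_2$ is symmetric with eigenvalues $1,-\frac12,-\frac12$. On functions of mean zero, its tensor power has all eigenvalues at most $\frac14$. Therefore $\operatorname{Cov}(S_1,S_2)\le\frac14\operatorname{Var}S_1$, and
$$\operatorname{Var}S_1\le\mathbb E(S_1-S_2)^2\le2n\Delta.$$
Since $|U-3m|\le2|S_1-m|+2|S_2-m|$, it follows that $\operatorname{Var}U\le32n\Delta$.

Take $\lambda=1/(64n)$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get
$$\mathbb Ee^{\lambda(U-3m)}\le\exp(-\lambda\Delta/2+32\lambda^2n\Delta)=1.$$
The epochs are independent. So with probability at least $1-\gamma/2$,
$$\sum_{\text{epochs}}(U-3m)\le64n\ln(2/\gamma).\tag{9}$$

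In each triple, the loss in the free slot minus Hedge's weighted loss is a martingale difference in $[-2,2]$. By Azuma's inequality, these differences sum to at most $2\sqrt{H\ln(2/\gamma)}$ with probability at least $1-\gamma/2$.

In each epoch, Hedge's weighted loss is at most $\min\{S_1,S_2\}+\sqrt{2n\ln2}$. Adding these bounds to (8), (9) and the cost of the leftover rounds proves the theorem. ∎

## 6 Lower bound

We prove Theorem 1(ii). Draw $s$ uniformly, and let
$$w_t=\lceil tW/T\rceil,\qquad f_t(x)=\theta_{s,w_t}^\top x+\xi_t,$$
where the $\xi_t$ are independent $N(0,\delta^2/\ln T)$ variables. With probability $1-o(1)$, all $|\xi_t|\le4\delta$, so the sequence is admissible. Extend the player arbitrarily to inadmissible observations. Call this the *true game*.

In the *reference game*, the same player sees only $\xi_t$ plus the contribution of the public channels to $\theta_{s,w_t}^\top x_t$.

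**Lemma 7.** *In the reference game, fix $t\le T$. Consider choices made from the first $t-1$ observations and independent randomness.*

*(a) A chosen secret equals $s$ with probability at most $T^{-6}$.*

*(b) A chosen private channel shows a symbol in state $(s,w_t)$ with probability at most $2/q$.*

*Proof.* Fix the independent randomness, including the player's. Divide the observations by $\delta/\sqrt{\ln T}$, and call them $y_r$. Given $s$ and the past, $y_r$ is Gaussian with variance $1$ and mean $\beta_r=\beta_r(s,y_{<r})$.

The channel part of any action has $\ell_1$-norm at most $1$. Hence
$$\beta_r^2\le a_1^2\ln T=\Lambda/T,\qquad\text{where }\Lambda=h^{28}\ln T.$$

Let $Q$ be the law under which the $y_r$ are independent standard Gaussians. For complex $z$, define
$$F(z)=\exp\sum_{r<t}\big(z\beta_ry_r-z^2\beta_r^2/2\big)=\sum_{j\ge0}F_jz^j.$$
Given $s$, the density of the observations with respect to $Q$ is $F(1)$. Under $Q$, the $r$th factor of $|F(z)|^2$ has conditional mean $\exp(|z|^2\beta_r^2)$. Therefore
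$$\mathbb E_Q|F(z)|^2\le e^{|z|^2\Lambda}.\tag{10}$$

*Part (a).* If the observations are drawn from $Q$ independently of $s$, the choice is correct with probability $q^{-k}$. By (10) and the Cauchy–Schwarz inequality, it is correct in the reference game with probability at most $(e^\Lambda q^{-k})^{1/2}\le T^{-6}$.

*Part (b).* Let $E$ be the event in question. For fixed observations, $E$ is either impossible or prescribes the values of $s$ at no more than three points.

Define the *ideal game* by replacing $s$ in the reference game with a uniformly random function $\mathbb F_q\to\mathbb F_q$. The public channels and $E$ remain well defined, and (10) still holds.

We first compare the two games. Parseval's identity on the circle $|z|=2$, together with (10), gives
$$\mathbb E_Q|F_j|\le2^{-j}e^{2\Lambda}.$$
In either game we may therefore write
$$\Pr(E)=\sum_{j\ge0}\mathbb E_Q\mathbb E_s[F_j\mathbf 1_E].$$

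Fix $y$. This fixes all the actions. Each $\beta_r$ is then a linear combination of functions of three values of $s$, and $F_j$ is a homogeneous polynomial of degree $j$ in the $\beta_r$. So $F_j\mathbf 1_E$ is a linear combination of functions of at most $3j+3$ values of $s$.

The values of a uniform secret at any $k$ distinct points are independent and uniform. The terms with $j<\lfloor k/3\rfloor$ are thus the same in both games. Since $k/\Lambda=h/\ln T\to\infty$, the two probabilities of $E$ differ by at most
$$4e^{2\Lambda}2^{-\lfloor k/3\rfloor}\le1/q.\tag{11}$$

It remains to treat the ideal game. There the tickets of $s$, and its order keys of stages greater than $w_t$, are independent of the observations so far. If the channel belongs to a key of one of these kinds, the conditional probability of $E$ is at most $1/q$.

The only other possibility for $E$ is a correct timer key of stage $w_t$. Compare the ideal game with the version in which all timer channels are silent during stage $w_t$. In that version, such a key is guessed with probability at most $q^{-3}$. As in (10), the likelihood ratio has second moment at most
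$$\exp\big((T/W)\,a_2^2\ln T\big)=e.$$
So this possibility has probability at most $(e/q^3)^{1/2}\le1/(2q)$ in the ideal game.

The ideal probability of $E$ is thus at most $3/(2q)$. The left side of (11) is exponentially small in $k$, so it is also at most $1/(2q)$. Part (b) follows. ∎

*Proof of Theorem 1(ii).* Let $\mathbb P_0$ and $\mathbb P$ be the joint laws of $s$, the player's randomness and the first $n$ observations, in the reference game and the true game respectively.

Let $\Delta_t(x)$ be $\theta_{s,w_t}^\top x$ minus the contribution of the public channels. It is linear in $x$, and it satisfies:

* $|\Delta_t|\le2$ on the arms of $s$;
* $|\Delta_t|\le2T^{-3}$ on all other arms;
* $|\Delta_t|=\delta a$ on probes of private channels that show a symbol;
* $\Delta_t=0$ on all other probes.

Using a fixed triangulation of $\mathcal K$, write $x_t$ as the mean of a random arm or probe. Lemma 7 applies to this random choice. By Jensen's inequality,
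$$\mathbb E_0\,\Delta_t(x_t)^2\le8T^{-6}+2\delta^2a^2/q.$$
Since $\delta\ge1/T$, the chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P)=\frac{\ln T}{2\delta^2}\sum_{t\le n}\mathbb E_0\,\Delta_t(x_t)^2\le\frac{a^2T\ln T}q+o(1)\le0.01+o(1).$$
By Pinsker's inequality, the two laws are within total variation distance $0.08$.

Every arm or probe, other than an arm of $s$, has linear loss at most $a$ in absolute value. Lemma 7(a) therefore gives $\mathbb E_0|\theta_{s,w_t}^\top x_t|\le2a$. By Markov's inequality,
$$\mathbb P_0\Big(\sum_{t\le n}\theta_{s,w_t}^\top x_t<-\frac n{4h}\Big)\le8ah=o(1).$$
On the other hand, $\theta_{s,w_t}^\top v_{s,0}\le-1/h+T^{-3}$ in every round.

So in the true game, with probability at least $0.92-o(1)$, the sequence is admissible and the regret is at least $n/(2h)$. The sequence was drawn independently of the player. By averaging, some fixed admissible sequence gives this regret with probability at least $0.9$. Dividing the losses by $4$ yields the stated bound $n/(8h)$. ∎

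## 7 Conclusion

Against an oblivious adversary, optimal expected regret can depend on a rare event of large negative regret. This happens even when actions and loss vectors range over symmetric convex sets and the perturbation budget is $1$. Constant confidence can then cost a factor of $1/\epsilon$ in the number of rounds, up to logarithms, and it never costs more.

The example uses a specially built set $\Theta$, and its expected bound is proved only for perturbations that are constant in the action. It does not decide whether a gap exists when $\Theta$ is the Euclidean ball or when arbitrary perturbations are allowed. The sharpness in Corollary 3 concerns the number of rounds. We have not determined the largest ratio of the two regrets at a common horizon for such sets.
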